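\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Anchoring a Conical Hull with Polylogarithmically Many Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer anchoring (DCA) finds the $k$ anchors of a conical hull by voting over random projections. Its guarantee, due to Zhou, Bilmes and Guestrin, asks for $\mathcal O((k/c)\log k)$ projections when the selection probabilities of anchors and non-anchors differ by $c/k$. Under the same gap condition we reduce the dependence on $k$ exponentially. When the anchors occur among the data, we give the best possible bound on the probability that a $d$-dimensional sub-problem misses an anchor. It shows that one sub-problem of dimension $1+2e\ln(k/c)+2\ln(2/\delta)$ finds all anchors with probability $1-\delta$, and the constant $2e$ is optimal. When the anchors merely cover the data, $\mathcal O(c^{-2}\log^3(k/c))$ projections suffice, with any 2D solver. Over a wide range of $c$, we prove matching lower bounds in both cases, for all algorithms that access the data through projections, even adaptive ones.
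\end{abstract}

\section{Introduction}

Separable matrix factorization and several latent variable models can be learned by selecting $k$ rows of a matrix $Y$, called anchors, whose conical hull covers the rows of a matrix $X$. Zhou, Bilmes and Guestrin \cite{ZBG}, extending \cite{ZBT}, select them by DCA: project the rows at random $s$ times, solve each low-dimensional sub-problem, and keep the $k$ rows returned most often. Their main theorem assumes that an anchor is more likely to be returned than a non-anchor by at least $c/k$, and states a success probability of $1-k\exp(-cs/(3k))$. This bound gains nothing from the dimension of the sub-problems, and it calls for multiplying the data by order $(k/c)\log k$ vectors.

Later analyses have the same cost. For $X=Y$, Damle and Sun \cite{DS} give a coupon-collector bound in terms of solid angles (see also \cite{DIS}), and note that one projection of dimension $k+1$ keeps all anchors. Kapralov, Potluru and Woodruff \cite{KPW} speed up the multiplication, and Du et al.\ \cite{Du} speed up each sub-problem by sampling. Neither reduces the number of directions. The random probes of \cite{BKK} are polynomially many. Johnson--Lindenstrauss arguments \cite{VPL,AKZ} reach logarithmic dimension, but only when each anchor is far from the hull of the others relative to the diameter. The gap condition does not imply this, as a thin rectangle shows.

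In this paper, we determine how many projections the gap condition requires. Our first result applies when the anchors are rows of $X$, which includes the case $X=Y$. We show that the probability of finding an anchor on a random plane gives a sharp lower bound on the probability of finding it in every higher dimension. As a result, a single sub-problem of dimension $\mathcal O(\log(k/c))$ replaces all $\mathcal O((k/c)\log k)$ planes. The geometric tool is an isoperimetric inequality of Chen and Sun \cite{CS}.

Our second result covers the general problem, where the anchors need not occur in $X$ and non-anchors also receive votes. We show that all the 2D sub-problems can be drawn from one pool of polylogarithmically many directions without changing the outcome of the vote. The tool here is a sampling theorem of Klartag and Regev \cite{KR}. Finally, we construct instances on which no algorithm can use fewer projections, up to a constant factor. For constant $c$, the complexity is therefore $\Theta(\log k)$ in the first case and $\Theta(\log^3k)$ in the second (Table~\ref{tab}).

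\begin{table}[ht]
\centering
\caption{Number of projection directions for constant success probability. Theorem~\ref{th:low} gives the ranges of $c$ in which the lower bounds hold.}\label{tab}
\begin{tabular}{l||l|l|l}
\hline
Setting & Earlier work & Upper bound & Lower bound\\
\hline
Anchors occur in $X$ & $\mathcal O(\frac kc\log k)$ \cite{ZBG,DS}; $k+1$ \cite{DS} & $\mathcal O(\log\frac kc)$ & $\Omega(\log\frac kc)$\\
Anchors cover $X$ & $\mathcal O(\frac kc\log k)$, stated in \cite{ZBG} & $\mathcal O(c^{-2}\log^3\frac kc)$ & $\Omega(c^{-2}\log^3\frac kc)$\\
\hline
\end{tabular}
\end{table}

We fix the assumptions in \S\ref{sec:2}, prove the two upper bounds in \S\ref{sec:3} and \S\ref{sec:4}, and prove the lower bounds in \S\ref{sec:5}.

\section{Separability Assumptions and Vote Gap}\label{sec:2}

Let $X\in\R^{n\times p}$ and $Y\in\R^{m\times p}$, where no row of $Y$ is zero or a positive multiple of another. The anchor set $A\subseteq[m]$ has size $k\ge2$. The cone $\cone(Y_A)$ is pointed, and every row of $Y_A$ spans one of its extreme rays.

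\begin{definition}[\bf Two forms of separability]
The \emph{geometric form} holds if every row of $X$ lies in $\cone(Y_A)$. The \emph{algebraic form} holds if, in addition, every row of $Y_A$ is a row of $X$.
\end{definition}

Both forms appear in the general separability assumption of \cite{ZBG}, where they are treated as equivalent. The second is stronger, so we treat them separately.

A sub-problem of dimension $d\ge2$ is a pair $(X\Phi,Y\Phi)$ with random $\Phi\in\R^{p\times d}$. Our upper bounds hold for either of two ensembles. In the \emph{Gaussian} ensemble, $\Phi$ has independent standard Gaussian entries, so its range is uniform on the Grassmannian. In the \emph{sliced} ensemble, all rows are scaled to lie on a hyperplane $\{x:x\cdot\nu=1\}$, and $\Phi=[\nu,G]$ with $G$ standard Gaussian. This is the usual normalization in matrix factorization.

A solver returns a set $\tilde A\subseteq[m]$. Under the algebraic form, $\tilde A$ consists of those $i$ for which $Y_i\Phi$ spans an extreme ray of $\cone(X\Phi)$. It is empty if that cone is not pointed. Under the geometric form we need only $d=2$, and we allow any measurable solver with $|\tilde A|\le2$. For example, when $\Phi=[\nu,g]$, the 2D solver of \cite{ZBG} returns
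\begin{equation}\label{eq:2d}
\tilde A=\Big\{\arg\min_i\{Y_ig:Y_ig\ge\max_jX_jg\},\ \arg\max_i\{Y_ig:Y_ig\le\min_jX_jg\}\Big\}.
\end{equation}
DCA solves $s$ independent sub-problems and outputs the $k$ indices with the most votes.

\begin{definition}[\bf Vote gap]
Let $q_i=\Pr(i\in\tilde A)$ for a sub-problem of dimension $2$. With an empty maximum read as $0$, put
\[
q=\min_{i\in A}q_i,\qquad \Delta=q-\max_{i\notin A}q_i,\qquad \eta=\Delta/q.
\]
\end{definition}

The main theorem of \cite{ZBG} writes these probabilities as normalized angles, $\alpha-\beta$ for an anchor and $\beta$ for a non-anchor. Its hypothesis $\min(\alpha-2\beta)\ge c/k$ is used there as
\begin{equation}\label{eq:gap}
\Delta\ge c/k>0,
\end{equation}
and (\ref{eq:gap}) is our only quantitative assumption. Since $\sum_iq_i\le2$, we have $q\le2/k$, and hence $c\le2$ and $\eta\ge c/2$.

We write $\chi_\ell$ for the length of a standard Gaussian vector in $\R^\ell$, and $Q$ for the standard Gaussian tail. The uniform probability measure on the unit sphere is $\sigma$, and that on the unit sphere of a subspace $H$ is $\sigma_H$. The letter $C$ denotes absolute constants that may change from line to line.

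\section{Anchoring by a Single Sub-problem}\label{sec:3}

This section assumes the algebraic form.

\subsection{From Planes to Higher Dimensions}

An anchor survives a projection when a random subspace meets its cone of exposing directions. Among cones of a given solid angle, the circular one is the hardest to meet.

\begin{lemma}[Proposition 3.3 in \cite{CS}]\label{lem:cs}
Let $\Omega$ be a convex body with $C^2$ boundary in an open hemisphere of $\mathbb S^{P-1}$, and let $B$ be a spherical cap of the same volume. For a uniformly random subspace $L\subset\R^P$ of dimension $1\le\ell\le P-1$,
\[
\Pr(L\cap\Omega\ne\emptyset)\ge\Pr(L\cap B\ne\emptyset).
\]
\end{lemma}

For $\ell\ge2$, Chen and Sun state this for the quermassintegral $\mathcal A_{\ell-2}$, which is a constant multiple of the probability above by the Cauchy--Crofton formula \cite{Sol}. For $\ell=1$ both sides equal $2\sigma(\Omega)$.

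\begin{proposition}[\bf Probability of missing an anchor]\label{prop:miss}
For $i\in A$, define $w_i\ge0$ by $\Pr(\chi_1>w_i)=q_i$. A sub-problem of dimension $d$ satisfies $\tilde A\subseteq A$ almost surely, and
\begin{equation}\label{eq:miss}
\Pr(i\notin\tilde A)\le\Pr(\chi_{d-1}\le w_i).
\end{equation}
For every $d\ge2$ and every value of $q_i$ in $(0,1)$, the right side is the supremum of the left side over all instances with that value.
\end{proposition}

\begin{proof}
Almost surely no row of $Y$ projects to zero, and no two rows project to the same ray. Every extreme ray of $\cone(X\Phi)=\cone(Y_A\Phi)$ contains a projected anchor, so $\tilde A\subseteq A$. Let $a=Y_i$, and let $b$ range over the other anchors. Faces of a polyhedral cone are exposed. Hence $i\in\tilde A$ iff some $v\in\R^d$ has $a\Phi v=0$ and $b\Phi v>0$ for all $b$.

Put $\ell=d-1$. In both ensembles, this says that the range of a standard Gaussian map $\R^\ell\to V$ meets an open convex cone $N\subset V$ that does not depend on $d$.
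\begin{itemize}
\item In the sliced ensemble, eliminate the first coordinate of $v$. The map is $G$, with $V=\R^p$ and $N=\{g:(b-a)\cdot g>0\ \forall b\}$.
\item In the Gaussian ensemble, take $V=a^\perp$ and $N=\{g\in V:b\cdot g>0\ \forall b\}$. The map is $\Phi$ restricted to the kernel of $a\Phi$. It is standard Gaussian because $a\Phi$ is independent of the component of $\Phi$ in $a^\perp$.
\end{itemize}
The cone $N$ is nonempty and lies in an open half-space. Taking $\ell=1$ shows that its Gaussian measure is $q_i/2$. If $q_i=1$, the line through the first column already meets $N$ almost surely. So assume $q_i<1$.

For large $P$, replace $N$ by $N_P=N\times\R^{P-\dim V}$. This changes neither the measure nor the probability of meeting a Gaussian range, and the range is now a uniform $\ell$-dimensional subspace $L\subset\R^P$. The set $N_P\cap\mathbb S^{P-1}$ is open, convex and contained in an open hemisphere. By central projection onto a tangent hyperplane, it is an increasing union of smooth convex bodies. Applying Lemma~\ref{lem:cs} to these bodies and passing to the limit gives
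\[
\Pr(i\in\tilde A)\ge\Pr(L\cap B_P\ne\emptyset),\qquad B_P=\{x\in\mathbb S^{P-1}:x_1\ge h_P\},\quad\sigma(B_P)=q_i/2.
\]
The subspace $L$ meets $B_P$ iff the projection of the first basis vector on $L$ has length at least $h_P$. As $P\to\infty$, this length times $\sqrt P$ converges in law to $\chi_\ell$, and $\sqrt P\,h_P\to w_i$. This proves (\ref{eq:miss}).

For sharpness, take a cap in $\mathbb S^{P-1}$ of measure $q'/2$, where $q_i<q'<1$. Inside the cone over it, choose a polyhedral cone $\bar N$ of Gaussian measure $q_i/2$. Let $b_1,b_2,\dots$ be the unit generators of the extreme rays of its dual cone, and let $X=Y$ have rows $(1,0),(1,b_1),(1,b_2),\dots$. In both ensembles, the anchor $(1,0)$ is found with the probability that $L$ meets the interior of $\bar N$. This is at most the probability that $L$ meets the cap. Now let $P\to\infty$, and then $q'\to q_i$.
\end{proof}

\begin{theorem}[\bf Probability bound in every dimension]\label{th:one}
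Assume the algebraic form and (\ref{eq:gap}). DCA with $s$ sub-problems of dimension $d$ outputs $A$ with probability at least
\[
1-\sum_{i\in A}\Pr(\chi_{d-1}\le w_i)^s\ \ge\ 1-k\Pr\Big(\chi_{d-1}^2\le2\ln\frac kc\Big)^s.
\]
\end{theorem}

\begin{proof}
Non-anchors receive no votes, so DCA succeeds once every anchor receives one. The first bound follows from Proposition~\ref{prop:miss}, independence and a union bound. The second follows from $c/k\le q_i=\Pr(\chi_1>w_i)\le e^{-w_i^2/2}$.
\end{proof}

\begin{corollary}[\bf One sub-problem suffices]\label{cor:one}
Let $0<\delta<1$. If $d\ge1+2e\ln(k/c)+2\ln(2/\delta)$, then DCA with $s=1$ outputs $A$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Let $\ell=d-1$ and $\Lambda=\ln(k/c)$. The Chernoff bound gives $\Pr(\chi_\ell^2\le x)\le(ex/\ell)^{\ell/2}e^{-x/2}$ for $x\le\ell$. Using $y\le e^{y-1}$, we bound the failure probability by
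\[
ke^{-\Lambda}(2e\Lambda/\ell)^{\ell/2}\le c\exp(e\Lambda-\ell/2)\le c\delta/2\le\delta.\qedhere
\]
\end{proof}

\textbf{Remarks:}

At $d=2$, the failure bound of Theorem~\ref{th:one} is $\sum_{i\in A}(1-q_i)^s\le ke^{-cs/k}$, which recovers the bounds of \cite{ZBG,DS} in this setting. For $k=1000$, $c=1$ and $\delta=0.01$, the bound of \cite{ZBG} asks for about $34{,}500$ planes, and that of \cite{DS} for about $11{,}500$ directions. Corollary~\ref{cor:one} asks for $d=50$.

The larger sub-problem needs linear programming. In the sliced ensemble, Clarkson's algorithm \cite{Cl} finds its extreme rays with $\mathcal O(n)$ linear programs, each with $\mathcal O(d)$ variables and $\mathcal O(k)$ constraints, and $\mathcal O(nkd)$ further operations. Both $d$ and the cost of projection now grow only logarithmically in $1/c$.

The threshold for a random subspace to meet a cone is classically expressed through Gaussian width or statistical dimension \cite{Go,ALMT}. Together with Gaussian concentration, those results offer another route to the logarithmic order in Corollary~\ref{cor:one}. Kabluchko \cite{Ka} has recently used spherical quermassintegral inequalities for a related comparison with circular cones, at fixed statistical dimension.

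\subsection{Example: Regular Simplex}

The constant $2e$ appears in the work of Donoho and Tanner \cite{DT} on projections of the regular simplex. Corollary~\ref{cor:one} gives it for every instance satisfying (\ref{eq:gap}). For completeness, we show on the simplex that no choice of $s$ and $d$ improves it.

\begin{proposition}[\bf Optimal constant]
Let $Y_A=I_k$ in the sliced ensemble, so that $\Delta=2/k$. Fix $0<\rho<2e$. If $s(d-1)\le\rho\ln k$, then some anchor receives no vote with probability tending to $1$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Collect all Gaussian columns into one matrix, and add independent columns until there are $\ell=\lfloor\rho\ln k\rfloor$. An anchor that receives a vote gives a vertex of the convex hull $K$ of the $k$ rows of this matrix. The function $J(a)=a/2+(\rho/2)\ln(\rho/(ea))$ has $J(2)<1$. Fix $0<a<2$ with $J(a)<1$, and let $R^2=a\ln k$.

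By Stirling's formula, each row lies in the open ball of radius $R$ with probability at least
\[
e^{-R^2/2}(R^2/2)^{\ell/2}/\Gamma(\ell/2+1)=k^{-J(a)-o(1)}.
\]
So some row lies there with probability $1-o(1)$. If $K$ does not contain this ball, it has a facet inequality $x\cdot u\le h$ with $\|u\|=1$ and $h<R$. A facet is specified by $\ell$ rows and a side, so this has probability at most $2k^\ell(1-Q(R))^{k-\ell}$. This tends to zero because $Q(R)=k^{-a/2-o(1)}$. Hence some row is interior to $K$ with probability $1-o(1)$.
\end{proof}

\section{Anchoring on 2D Planes from a Shared Pool}\label{sec:4}

Under the geometric form, non-anchors can receive votes, so the selection probabilities themselves must be preserved. Algorithm~\ref{alg} projects the data on $2D$ directions once, and builds every 2D sub-problem from the result. We assume $D\le p$, since $D=p$ reproduces DCA exactly.

\begin{algorithm}[ht]
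\caption{Pooled DCA$(X,Y,k,D,s)$}\label{alg}
\begin{algorithmic}
\STATE \emph{Pool Step:} Draw independent uniform $D$-dimensional subspaces $H_1,H_2\subseteq\R^p$, with orthonormal bases $U_1,U_2$. Store $XU_j$ and $YU_j$ for $j=1,2$.
\STATE \emph{Divide Step ($s$ times, in parallel):} Independently draw $z_1,z_2$ uniform on $\mathbb S^{D-1}$ and $R_1,R_2\sim\chi_p$. Let $\Phi=[R_1U_1z_1,\,R_2U_2z_2]$; in the sliced ensemble, replace the first column by $\nu$. Form $(X\Phi,Y\Phi)$ from the stored matrices and solve it.
\STATE \emph{Conquer Step:} Output the $k$ indices with the most votes.
\end{algorithmic}
\end{algorithm}

\subsection{Sampling Rare Events in a Random Subspace}

\begin{lemma}[Theorem 5.1 in \cite{KR}]\label{lem:kr}
Let $E\subseteq\mathbb S^{j-1}$ be measurable with $\sigma(E)>0$, and let $H$ be a uniform $(j-1)$-dimensional subspace. For $0<u<1$,
\[
\Pr\big(|\sigma_H(E)/\sigma(E)-1|\ge u\big)\le C\exp\Big(-\frac{ju}{C\ln(2/\sigma(E))}\Big).
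\]
\end{lemma}

Klartag and Regev iterate this along a chain of subspaces by a martingale argument. We follow their argument to obtain the version we need.

\begin{lemma}\label{lem:pool}
Let $f:\mathbb S^{p-1}\to[0,1]$ be measurable, let $0<t,\gamma\le1/2$, and let $H$ be a uniform $D$-dimensional subspace. Put $L=\ln(4/\gamma)$. Except with probability $(C/\gamma)\exp(-t^2D/(CL^2))$,
\[
\Big|\int f\,d\sigma_H-\int f\,d\sigma\Big|\le t\int f\,d\sigma+3\gamma.
\]
\end{lemma}

\begin{proof}
We first show that every set $E$ with $\sigma(E)\ge\gamma$ satisfies
\begin{equation}\label{eq:set}
\Pr\big(|\sigma_H(E)/\sigma(E)-1|>t\big)\le C\exp(-t^2D/(CL^2)).
\end{equation}
We may assume that $t^2D/L^2$ exceeds a large absolute constant, since otherwise (\ref{eq:set}) is trivial. Generate $H$ by a chain $\R^p=V_p\supset\dots\supset V_D=H$, each a uniform hyperplane in the previous one. Then $M_j=\sigma_{V_j}(E)/\sigma(E)$ is a martingale as $j$ decreases. Stop it when it first leaves $[1-t,1+t]$. Let $\xi_j=M_{j-1}/M_j-1$ until then, and $\xi_j=0$ afterwards.

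Before stopping, $\sigma_{V_j}(E)\ge\gamma/2$, so $-1\le\xi_j\le e^L$. Put $\xi'_j=\min(\xi_j,1)$. By Lemma~\ref{lem:kr}, conditionally on the past and for all $u>0$,
\[
\Pr(|\xi'_j|\ge u)\le Ce^{-ju/(CL)},\qquad
\Pr(\xi'_j\ne\xi_j)\le Ce^{-j/(CL)},\qquad
|\E\xi'_j|\le Ce^{L-j/(CL)}.
\]
By our assumption on $D$, each of the last two bounds sums over $j>D$ to at most $e^{-D/(2CL)}\le t/4$. Since $M_j\le2$ before stopping, the conditional means of the terms $M_j\xi'_j$ sum to at most $t/2$ in absolute value.

Let $Z_j$ be $M_j\xi'_j$ minus its conditional mean. The tail bound gives $\E(e^{\lambda Z_j}\mid\text{past})\le\exp(C\lambda^2L^2/j^2)$ for $|\lambda|\le D/(CL)$. Since $\sum_{j>D}j^{-2}\le1/D$, taking $|\lambda|$ to be a small multiple of $tD/L^2$ yields
\[
\Pr\Big(\Big|\sum_jZ_j\Big|\ge t/2\Big)\le2\exp(-t^2D/(CL^2)).
\]
If this event does not occur and no increment is truncated, then $|\sum_jM_j\xi_j|\le t$, so the martingale never leaves the interval. This proves (\ref{eq:set}).

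Now let $J=\lceil1/\gamma\rceil$ and $E_j=\{f\ge j/J\}$ for $j\in[J]$. Apply (\ref{eq:set}) to $E_j$ if $\sigma(E_j)\ge\gamma$, and otherwise to a superset of measure $\gamma$. Outside the stated failure probability, $|\sigma_H(E_j)-\sigma(E_j)|\le t\sigma(E_j)+2\gamma$ for all $j$. Average over $j$ and use $0\le f-J^{-1}\sum_j\mathbf 1_{E_j}\le\gamma$.
\end{proof}

\subsection{Guarantee for the General Problem}

\begin{theorem}[\bf Probability bound for pooled DCA]\label{th:pool}
Assume the geometric form and $\Delta>0$, with any 2D solver. Algorithm~\ref{alg} outputs $A$ with probability at least
\[
1-\frac C{\Delta^2}\exp\Big(-\frac{\eta^2D}{C\ln^2(2/\Delta)}\Big)-\frac{11}q\exp\Big(-\frac{\eta\Delta s}{128}\Big).
\]
\end{theorem}

\begin{proof}
To avoid a union bound over all $m$ rows, we group the non-anchors. Give row $i$ weight $q_i$, and let $b=q-\Delta/2\ge q/2$. Start from singletons, and merge two groups whenever both have weight at most $b/2$. At the end, every group has weight at most $b$, and all but at most one have weight above $b/2$. So there are at most $1+4/b\le9/q$ groups.

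Consider the events $\{i\in\tilde A\}$ for anchors $i$, and $\{\tilde A\cap B\ne\emptyset\}$ for groups $B$. There are at most $11/q$ of them. Fix one, and let $\mu$ be its probability in the original ensemble. Let $f(u_1,u_2)$ be its conditional probability given the directions $u_1,u_2$ of the two columns. In the sliced ensemble, $f$ does not depend on $u_1$.

Take $t=\eta/48$ and $\gamma=\Delta/144$. Apply Lemma~\ref{lem:pool} to $H_1$ and the function $\int f(\cdot,u_2)\,d\sigma(u_2)$. Then, conditionally on $H_1$, apply it to $H_2$ and $\int f(u_1,\cdot)\,d\sigma_{H_1}(u_1)$. When both applications succeed, the probability $\mu'$ of the event given the pool satisfies
\[
|\mu'-\mu|\le(t\mu+3\gamma)+\big(t(2\mu+3\gamma)+3\gamma\big)\le3t\mu+9\gamma=(\eta\mu+\Delta)/16.
\]
The first error term in the theorem is a union bound over all these applications. Outside it, each anchor has $\mu'\ge q-\Delta/8$ and each group has $\mu'\le q-3\Delta/8$.

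Given the pool, the sub-problems are independent. By the Chernoff--Bernstein bounds for binomial variables, the frequency of any one event reaches the wrong side of $q-\Delta/4$ with probability at most
\[
\exp\big(-s(\Delta/8)^2/(2q)\big)=\exp(-\eta\Delta s/128).
\]
A non-anchor is returned no more often than its group is hit. So if no frequency is on the wrong side, every anchor has more votes than every non-anchor.
\end{proof}

\begin{corollary}[\bf Number of projections]\label{cor:pool}
Under (\ref{eq:gap}), Algorithm~\ref{alg} outputs $A$ with probability at least $1-\delta$ for
\[
D=\mathcal O\Big(\frac1{\eta^2}\log^2\frac{2k}c\,\log\frac{2k}{c\delta}\Big),\qquad
s=\mathcal O\Big(\frac k{\eta c}\log\frac{2k}{c\delta}\Big),\qquad\text{where }\eta\ge c/2.
\]
\end{corollary}

\textbf{Remarks:}

Neither bound depends on $n$, $m$ or $p$. The original data are multiplied by only $2D$ vectors, after which each sub-problem is formed in $\mathcal O((n+m)D)$ operations. If anchors beat non-anchors by a constant ratio, then $\eta$ is constant and $D$ is polylogarithmic in $1/c$ as well.

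Our $s$ has a factor $1/\eta$ that is absent from \cite{ZBG}. The proof there applies a Chernoff bound for $\{0,1\}$ variables to a difference of two such variables. We explain at the end of \S\ref{sec:5} why a bound linear in $1/c$ cannot hold under the geometric form.

\section{Lower Bounds on the Number of Projections}\label{sec:5}

\begin{definition}[\bf Projection algorithm]
An algorithm with $D$ projections chooses $\varphi_1,\dots,\varphi_D\in\R^p$, possibly adaptively and at random, and sees only the exact products $X\varphi_j$ and $Y\varphi_j$. It knows $k$, $c$ and $\nu$, and its computation is unrestricted.
\end{definition}

In this section, $\Delta$ refers to the sliced ensemble and the solver (\ref{eq:2d}).

\begin{theorem}[\bf Optimality]\label{th:low}
Let $k$ exceed an absolute constant, and let $p$ be large enough in terms of $k$ and $c$. Suppose an algorithm with $D$ projections outputs $A$ with probability at least $2/3$ on every instance of the given form that satisfies (\ref{eq:gap}).
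\begin{enumerate}
\item[(a)] For the algebraic form, if $c\le1/2$ and $\ln(k/c)\le k^{1/8}$, then $D>\frac1{160}\ln(k/c)$. This holds even if $X=Y$.
\item[(b)] For the geometric form, if $k^{-1/10}\le c\le1/4$, then $D>\frac1{1600}c^{-2}\ln^3k$. This holds even if $A$ is the unique minimal set whose cone covers $X$.
\end{enumerate}
\end{theorem}

We describe instances by points $y$, which stand for rows $(1,y)$, so that conical hulls become convex hulls. The next lemma removes adaptivity by rotation invariance, a standard device for matrix--vector queries \cite{SER,SWYZ}.

\begin{lemma}\label{lem:red}
Let $(X_0,Y_0,A)$ be a random configuration in $\R^N$. Suppose that, with probability at least $1-\varepsilon$ for some $\varepsilon>0$, it has the required form and $\Delta>c/k$. For large $p$, an algorithm as in Theorem~\ref{th:low} yields an estimator that recovers $A$ from $(X_0G,Y_0G)$ with probability at least $2/3-2\varepsilon$. Here $G\in\R^{N\times D}$ is an independent standard Gaussian matrix.
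\end{lemma}

\begin{proof}
Run the algorithm on the rows $(1,y\Gamma)$, where $\Gamma\in\R^{N\times(p-1)}$ is an independent standard Gaussian matrix. Almost surely this preserves all convex relations. The solver (\ref{eq:2d}) is invariant under shifting and scaling. So on the new instance it acts as on the old one, with $g$ drawn from $\mathcal N(0,\Gamma\Gamma^T/(p-1))$. As $p\to\infty$, the total variation distance of this law from $\mathcal N(0,I_N)$ tends to zero in probability. For large $p$, the new instance therefore has the required form and satisfies (\ref{eq:gap}) with probability at least $1-2\varepsilon$.

The first coordinate of a query adds a known constant to the answer, so we drop it. By Gram--Schmidt, we may take the queries to be orthonormal. Given the configuration, the algorithm's coins and $\Gamma\varphi_1,\dots,\Gamma\varphi_{j-1}$, the vector $\Gamma\varphi_j$ is standard Gaussian. Hence the columns of $(X_0G,Y_0G)$ simulate the answers exactly.
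\end{proof}

For each part, it remains to construct a configuration with $\varepsilon=o(1)$ on which every estimator succeeds with probability at most $1/2+o(1)$. Limits are taken as $k\to\infty$, uniformly in $c$.

\subsection{Hiding an Anchor behind an Interior Point}

We build an interior point whose projection looks like that of a new orthogonal anchor. It is a sum of sparse layers with decreasing weights, as in sparse regression codes \cite{VST}. Each layer is analyzed by the second moment method used for detection in sparse regression \cite{ITV}.

\begin{proof}[Proof of Theorem~\ref{th:low}(a)]
Let $\Lambda=\ln(k/c)$ and
\[
M=\lfloor\min(e^{\Lambda/20},\sqrt k)\rfloor,\qquad t=\lfloor\Lambda/(20\ln M)\rfloor,\qquad r=tM,\qquad\tau=1/(2\sqrt t).
\]
Then $M\to\infty$, $1\le t\le M^{1/4}$, $r\le k^{5/8}$ and $\Lambda/40\le t\ln M\le\Lambda/20$. Suppose $D\le\Lambda/160$, so that $D\le(t/4)\ln M$.

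\emph{Anchors.} Take orthonormal vectors $a_1,\dots,a_r,b_0,b_1,\dots,b_{k-2r-1}$. The anchors are $\pm a_i$, $\tau b_0$, and $\lambda b_j$ for $j\ge1$. For standard Gaussian $g$, let $W=\max_i|a_i\cdot g|$. By continuity, we can choose $\lambda>0$ so that $\Pr(\lambda\max_{j\ge1}b_j\cdot g>W)=1/2$.

Each $q_i$ is twice the probability that anchor $i$ maximizes $y\cdot g$. The anchor $\tau b_0$ does so with probability at most $1/(r+1)$. By symmetry, every other anchor then has $q_i\ge(1-o(1))/k>c/k$. Let $h=\sqrt{2\ln(8r)}$, so that $\Pr(W>h)\le1/8$. Using $Q(x)\ge e^{-x^2}$ for $x\ge2$, and $8r\le M^2$, we see that $\tau b_0$ is the maximizer with probability at least
\[
\big(\tfrac12-\tfrac18\big)Q(h/\tau)\ge\tfrac38M^{-16t}>M^{-20t}\ge c/k.
\]
Thus $\Delta>c/k$.

\emph{Interior point.} Identify the span of the $a_i$ with $\R^r$, and split its coordinates into $t$ blocks of size $M$. Let $u$ have the entry $1/\sqrt t$ at one independent uniform position in each block, and zeros elsewhere. Take independent copies $u_j$ of $u$ and an independent $v_0\sim\mathcal N(0,I_r/r)$, and set
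\[
v_j=\tfrac{\sqrt3}2u_j+\tfrac12v_{j-1},\qquad j=1,\dots,T=\lceil\log_2r\rceil.
\]
With probability $1-o(1)$, $\|v_T\|_1\le\sqrt{3t}+\|v_0\|_1/r<2\sqrt t$. In that case $\tau v_T$ lies inside the convex hull of the $\pm a_i$. Let $X_0=Y_0$ consist of the anchors and $\tau v_T$, with $\tau b_0$ and $\tau v_T$ in the last two rows in random order.

\emph{Indistinguishability.} Let $G_a\in\R^{r\times D}$ have rows $a_iG$, and let $\xi\sim\mathcal N(0,I_D)$ be independent of everything else. Let $\epsilon_j$ be the total variation distance between the laws of $(G_a,v_jG_a)$ and $(G_a,\xi)$. Given $G_a$, we have $v_0G_a\sim\mathcal N(0,G_a^TG_a/r)$. Since $\E\|G_a^TG_a/r-I\|_F^2=D(D+1)/r\to0$, Pinsker's inequality gives $\epsilon_0=o(1)$.

Replacing $v_{j-1}G_a$ by $\xi$ shows that $\epsilon_j\le\epsilon_{j-1}+\epsilon_*$, where $\epsilon_*$ is the distance between the laws of $(G_a,\frac{\sqrt3}2uG_a+\frac12\xi)$ and $(G_a,\xi)$. For fixed $u$ and one column $(g,y)$, Mehler's formula gives the likelihood ratio of these laws as
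\[
\sum_{l\ge0}(\sqrt3/2)^l\,\mathrm h_l(u\cdot g)\,\mathrm h_l(y),
\]
where $\mathrm h_l$ are the orthonormal Hermite polynomials. The ratios for $u$ and $u'$ have inner product $\sum_l(\frac34u\cdot u')^l$. By convexity, $-\ln(1-3x/4)\le x\ln4$ on $[0,1]$. For independent $u,u'$, the variable $t\,u\cdot u'$ is binomial with parameters $t$ and $1/M$. Therefore the chi-square divergence between the two laws is
\[
\E\big(1-\tfrac34u\cdot u'\big)^{-D}-1\le\E\,4^{D\,u\cdot u'}-1\le\big(1+4^{D/t}/M\big)^t-1\le2M^{-2/5}.
\]
The last step uses $t\,4^{D/t}/M\le M^{1/4+(\ln4)/4-1}\le M^{-2/5}$. Hence $\epsilon_*\le M^{-1/5}$, and $\epsilon_T\le\epsilon_0+TM^{-1/5}=o(1)$.

Up to an error $o(1)$ in total variation, the last two projected rows are thus independent $\mathcal N(0,\tau^2I_D)$ vectors, independent of the other rows and of the order. No estimator finds the anchor among them with probability above $1/2+o(1)$. This contradicts Lemma~\ref{lem:red}.
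\end{proof}

\subsection{Hiding an Anchor among Slightly Shorter Points}

Under the geometric form, votes can be decided far in the Gaussian tail. Shortening a row by a relative amount of order $c/\ln k$ then removes a fraction of order $c$ of its votes, and such a small change is hard to detect.

\begin{proof}[Proof of Theorem~\ref{th:low}(b)]
Let $r=\lfloor k/3\rfloor$, $r'=k-2r$, $\kappa=40c/\ln k$ and $\theta=(1+\kappa)^{-1/2}$. Take orthonormal vectors $a_i$ for $i\in[r]$ and $b_j,b'_j$ for $j\in[r']$. The rows of $Y_0$ are the $k$ anchors $\pm a_i,b_j$ and the non-anchors $\theta b'_j$. The rows of $X_0$ are $\pm a_i/2$ and
\[
x_0=\frac1{2r'}\sum_jb_j+\frac1{4r}\sum_i\zeta_ia_i,\qquad\zeta\sim\mathcal N(0,I_r).
\]
With probability $1-o(1)$ we have $\|\zeta\|_1\le r$, and then the anchors cover $X_0$. Each anchor has positive inner product with some row of $X_0$, and with no other row of $Y_0$. So every cover contains $A$.

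\emph{Vote gap.} Fix such a $\zeta$. For standard Gaussian $g$, let $W=\max_i|a_i\cdot g|$. Except with probability $o(k^{-2})$, we have $W\ge\sqrt{\ln k}$ and $\sum_jb_j\cdot g\le r'$. Then $x_0\cdot g\le1/2+W/4\le W/2$, so the first index in (\ref{eq:2d}) is the row with the least value in $[W/2,W]$. Call this row the winner. By the symmetry $g\mapsto-g$,
\[
q_i=2\Pr\big(i\text{ wins},\ W\ge\sqrt{\ln k}\big)+o(k^{-2}).
\]

Condition on a value $W\ge\sqrt{\ln k}$ and on the index $i^*$ attaining it. The remaining coordinates of $g$ are independent, with each $a_i\cdot g$ restricted to $(-W,W)$. Each of them places a row in $[W/2,W]$ with probability $\mathcal O(k^{-1/8})$. Let $S(x)$ be the probability that none places a row in $[W/2,x]$. A row other than $\pm a_{i^*}$, whose value has density $\psi$, wins with probability
\begin{equation}\label{eq:win}
\big(1+\mathcal O(k^{-1/8})\big)\int_{W/2}^W\psi(x)S(x)\,dx.
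\end{equation}
Let $\psi_0$ be the standard Gaussian density. On this interval, anchors have $\psi=(1+\mathcal O(k^{-1/8}))\psi_0$. Since $x^2\ge(\ln k)/4$ there, non-anchors have
\[
\psi(x)/\psi_0(x)=\sqrt{1+\kappa}\,e^{-\kappa x^2/2}\le e^{-\kappa(x^2-1)/2}\le e^{-4c}\le1-2c.
\]

Put $I=\E\big[\mathbf 1\{W\ge\sqrt{\ln k}\}\int_{W/2}^W\psi_0S\big]$. With probability $1-o(1)$, $W$ lies in $[\sqrt{\ln k},\frac32\sqrt{\ln k}]$ and some $b_j\cdot g$ lies in $(\frac34\sqrt{\ln k},\sqrt{\ln k})$. In that case neither of $\pm a_{i^*}$ wins. Summing (\ref{eq:win}) over the other rows gives $(k+r')I\ge1-o(1)$, so $I\ge1/(2k)$. Finally, $i^*$ is uniform and independent of $W$, so discarding the case $i^*=i$ costs the anchors $\pm a_i$ only a factor $1-1/r$. Therefore
\[
\Delta\ge2I\big(2c-\mathcal O(k^{-1/8})\big)-o(k^{-2})>c/k.
\]

\emph{Indistinguishability.} Choose $j\in[r']$ uniformly, and exchange the positions of $b_j$ and $\theta b'_j$ in $Y_0$. Recovering $A$ means recovering $j$. Let $P_j$ be the law of $(X_0G,Y_0G)$ given $j$, with $\zeta$ unconditioned, and let $P_0$ be the law without an exchange.

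For $Y_0G$, the exchange swaps the variances $1$ and $\theta^2$ of two rows. This contributes $\frac D2(\theta^2+\theta^{-2}-2)\le D\kappa^2/2$ to the Kullback--Leibler divergence. Given $Y_0G$, the only remaining observation is $x_0G$. It is Gaussian with covariance $G_a^TG_a/(16r^2)$, where $G_a$ has rows $a_iG$. Its means under the two laws differ by $(b_j-\theta b'_j)G/(2r')$, which is independent of $G_a$.

Suppose $D\le\kappa^{-2}\ln k=\ln^3k/(1600c^2)$, so that $D=o(r)$. Using $\E\operatorname{tr}(G_a^TG_a)^{-1}=D/(r-D-1)$, we get
\[
\mathrm{KL}(P_j\|P_0)\le\frac{D\kappa^2}2+\frac{4D}{r-D-1}\le\tfrac12\ln k+o(1).
\]
The mutual information between $j$ and the observation is at most the average of these divergences. By Fano's inequality, every estimator succeeds with probability at most $(\frac12\ln k+\ln2+o(1))/\ln r'=1/2+o(1)$. This contradicts Lemma~\ref{lem:red}.
\end{proof}

\textbf{Remarks:}

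The same instance explains the extra factor in the number of sub-problems in Corollary~\ref{cor:pool}. Fix a large $k$ and a valid $\zeta$, and increase $\theta$. The gap is continuous in $\theta$. It is negative at $\theta=2$, where (\ref{eq:win}) holds with a factor $1+o(1)$ and non-anchors have $\psi\ge2\psi_0$. So $\Delta$ tends to zero through positive values as $\theta$ approaches its first zero. For the anchor and non-anchor that attain the gap, the difference of vote counts has mean $s\Delta$ and variance of order $s$. With $s$ proportional to $1/\Delta$, the central limit theorem shows that the non-anchor receives more votes with probability tending to $1/2$. Thus the bound stated in \cite{ZBG} cannot hold for all small $c$ under the geometric form.

\section{Conclusion}

The gap condition behind DCA makes polylogarithmically many projections sufficient. When the anchors occur in the data, one sub-problem of dimension about $2e\ln(k/c)$ finds them all. When they only cover the data, the original 2D solver and voting rule work from a pool of $\mathcal O(c^{-2}\log^3(k/c))$ directions. In the ranges of Theorem~\ref{th:low}, neither adaptivity nor unlimited computation improves these orders.

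\subsection{Open Problems and Discussion}

Like the theorem of \cite{ZBG}, our results assume exact separability. The lower bounds count products $X\varphi$ and $Y\varphi$, and do not apply to algorithms that also read individual rows. We leave open the complexity for smaller $c$ than Theorem~\ref{th:low} allows. We also do not know whether sparse projection matrices attain the same bounds.

\end{document}
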